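# The Price of Test-Time Safety in Constrained Meta Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constrained meta reinforcement learning (RL), an agent trains on simulated tasks and must then adapt to a new task without deploying an infeasible policy. The known guarantee needs a number of test episodes proportional to the covering number $\mathcal C$ of the task distribution, however easy that distribution is to learn. We determine how much of the cost is due to safety. We convert any learner, including one that controls only its net constraint violation, into one that is safe in every episode. Task by task, the conversion multiplies the learner's loss by $\tilde O(\log\mathcal C)$ and adds $\tilde O(\sqrt{K\log \mathcal C}/\xi)$, for $K$ episodes and safety margin $\xi$. We then prove that the factor $\log\mathcal C$ is unavoidable, even when the given learner is already safe with probability $1-\delta$ and we ask only for $1-\delta/200$. For sample complexity, the worst-case price of safety is a factor $\tilde\Theta(\min\{\log\mathcal C,1/\xi\})$.

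## 1 Introduction

An agent that learns on a physical system should need few interactions, and it should respect safety constraints while it learns. Meta RL addresses the first demand by training on simulated tasks from the distribution $\mathcal D$ that also produces the test task. Ye et al. (2023) bound the resulting test-time cost by a covering number of $\mathcal D$.

Constrained RL addresses the second demand. Many algorithms bound the violation accumulated over $K$ episodes (Efroni et al., 2020; Zhou et al., 2026). *Safe exploration* asks that every deployed policy be feasible. It has been achieved under structural assumptions, for tabular models (Liu et al., 2021; Bura et al., 2022), linear models (Kitamura et al., 2025), regular continuous dynamics (Wendl et al., 2026), and constraints of bounded eluder dimension (Sridharan & Yoo, 2024). Existing lower bounds concern the safety margin (Zuo & Stradi, 2026) or the information available before a risky action (Saligrama, 2026).

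Ni and Kamgarpour (2026) combined the two demands. Given a policy with margin $\xi$ on all tasks, they obtain safe exploration with regret $\tilde O(\sqrt{\mathcal CK}/\xi)$, plus a discretization term. This gives an $\varepsilon$-optimal policy after $\tilde O(\mathcal C/(\xi\varepsilon)^2)$ episodes. For tasks with $d$ parameters, $\mathcal C$ is typically exponential in $d$. Their matching lower bound concerns one distribution, and it holds even if exploration may be unsafe.

This leaves open the question behind the setting: *if training makes a distribution easy to adapt to, does it stay easy under safe exploration?* We answer it as follows.

1. **Every learner can be made safe, task by task.** Its loss grows by a factor $\tilde O(\log\mathcal C)$, plus $\tilde O(\sqrt{K\log\mathcal C}/\xi)$. We assume no structure on the tasks and no particular rate for the learner (Theorem 4.1).
2. **We determine the optimal safe regret.** Consider distributions with $\ln\mathcal C\le B$ on which some learner has loss at most $a\sqrt m$ after $m$ episodes. Their worst-case safe regret is, up to powers of $\ln K$,
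$$\Phi:=\min\Big\{a\sqrt{BK},\ (aK)^{2/3}\xi^{-1/3},\ K\Big\}.\tag{1}$$
This holds for all $1/\xi\le a\le\sqrt K$ and $B\gtrsim\ln^2K$. The corresponding sample complexity is $\tilde\Theta(a^2\varepsilon^{-2}\min\{B,1/\xi\})$ (Corollary 4.3 and Theorem 5.1).
3. **Confidence in safety is expensive to amplify.** In the lower bound, dividing the failure probability by 200 multiplies the regret by $\tilde\Omega(\log\mathcal C)$.

We build on several earlier ideas. Mixing a candidate with a safe policy, at a weight that grows with the evidence, follows Ni and Kamgarpour. Running a learner against a reference model and changing measure in Hellinger distance comes from Foster et al. (2021, 2023), as does localizing over doubling phases. Stopping such a run at a loss budget appears in Glasgow and Rakhlin (2023). Our reference model is a noisy analogue of the majority vote in query learning (Hegedüs, 1995). It uses geometric medians (Minsker, 2015), tempered likelihoods (Zhang, 2006) and an effective-sample-size test (Kong et al., 1994). The lower bound draws on pointer chasing (Nisan & Wigderson, 1993) and soft covering (Wyner, 1975).

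## 2 Problem Formulation

**Notation.** Let $[z]_+=\max\{z,0\}$ and $[z]_-=\max\{-z,0\}$. For distributions $P,Q$, let $h(P,Q)=1-\sum_o\sqrt{P(o)Q(o)}$. Then $\sqrt h$ is a metric and $\|P-Q\|_{\rm TV}\le\sqrt{2h(P,Q)}$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\ln(K/\delta)$. We often use Ville's inequality: a nonnegative supermartingale starting at or below 1 ever reaches $e^x$ with probability at most $e^{-x}$.

### 2.1 Constrained Markov Decision Processes

A task $M$ is a constrained Markov decision process (CMDP) with discount $\gamma$, reward $r\in[0,1]$ and constraint $c\in[-1,1]$. The state and action spaces are finite, but no bound depends on their sizes. We write $V_r^M$ and $V_c^M$ for the discounted values *multiplied by $1-\gamma$*.

A *mixture* $p$ is a distribution over policies. It is executed by drawing one policy at the start of the episode, so its values are averages. It is *feasible* if $V_c^M(p)\ge0$. Let $V_*^M$ be the best reward value of a feasible mixture.

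An episode ends after each step with probability $1-\gamma$. Each step shows the transition and two independent signals, in $\{0,1\}$ and $\{-1,1\}$, with means $r(s,a)$ and $c(s,a)$. An agent that sees exact values can produce these signals by random rounding. The signals of the last step are unbiased for $V_r^M$ and $V_c^M$.

Let $M(\cdot\mid\pi)$ be the law of an episode under $\pi$. A *model* is any map from policies to laws of episodes. Its values are defined through the last step's signals. For two models, put
$$h_p(M,M')=\mathbb E_{\pi\sim p}\,h\big(M(\cdot\mid\pi),M'(\cdot\mid\pi)\big).$$

As in Ni and Kamgarpour, $d(M,M')$ is the largest of the sup-distances between rewards and between constraints, and the total variation distances between initial laws and between transition rows.

### 2.2 Constrained Meta Reinforcement Learning

In the training phase, the agent draws tasks from $\mathcal D$. We take their models as known and do not charge for computation. In the testing phase, it faces an unknown $M\sim\mathcal D$ and deploys mixtures $p_1,\dots,p_K$.

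**Assumption 2.1 (Simultaneous Slater's condition).** For some $\xi\in(0,1]$, a single policy has $V_c^M\ge\xi$ on every task.

The covering number $C_\epsilon(\mathcal D,\delta)$ is the least number of $d$-balls of radius $\epsilon$ whose union has mass at least $1-\delta$. A run is *safe* if every $p_k$ is feasible. Its regret is
$$\mathrm{Reg}^M(K)=\sum_{k\le K}[V_*^M-V_r^M(p_k)]_+ .$$

To measure learners that may be unsafe, set $\lambda=2/\xi$ and define the penalized value and gap
$$v_M(p)=V_r^M(p)-\lambda[V_c^M(p)]_-,\qquad g_M(p)=V_*^M-v_M(p).$$
The function $v_M$ is concave. If $u=[V_c^M(p)]_-$, then putting weight $1/(1+\lambda u)$ on $p$ and the rest on the Slater policy is feasible and loses at most $\lambda u$ in reward. Hence $V_*^M=\sup_pv_M(p)$ and $0\le g_M\le2\lambda$. For any two models,
$$|v_M(p)-v_{M'}(p)|\le(1+2\lambda)\sqrt{2h_p(M,M')}\le4\lambda\sqrt{h_p(M,M')}.\tag{2}$$

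**Definition 2.2 (Loss of a learner).** A learner $\mathsf A$ maps every history and a random seed to a mixture. Let $\bar p_t$ be the average of its first $t$ mixtures. Its loss on $M$ is
$$R_M(m)=\mathbb E\max_{t\le m}t\,g_M(\bar p_t)=\mathbb E\max_{t\le m}\Big\{\sum_{k\le t}\big(V_*^M-V_r^M(p_k)\big)+\lambda\Big[\sum_{k\le t}V_c^M(p_k)\Big]_-\Big\}.$$
For $a\ge1/\xi$, we call $\mathcal D$ *$a$-learnable* if some learner has $\mathbb E_{M\sim\mathcal D}R_M(m)\le a\sqrt m$ for all $m$.

This loss lets violations cancel across episodes. For a learner that is always safe, it equals the expected regret.

**Objective.** Given any $\mathsf A$, possibly tailored to $\mathcal D$, we seek a safe learner whose regret is comparable to $R_M$.

## 3 Algorithm Design

Certifying one fixed mixture over $n$ uses costs about $\sqrt n/\xi$ in regret. Certifying a new mixture in every episode costs about $1/\xi$ per use. We therefore run $\mathsf A$ only in simulation, against a model that rarely changes, and deploy the average of what it does there.

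### 3.1 Training Phase

Fix $K$ and $\delta\in(0,1)$. Let $\epsilon_0=(1-\gamma)\xi\delta/(32K^2)$, and let $\mathcal C$ be any upper bound on $C_{\epsilon_0}(\mathcal D,\delta)$.

**Algorithm 1 (Training phase).**

1. Draw a list $\mathcal U$ of $N=\lceil\mathcal C/\delta\rceil$ tasks from $\mathcal D$.
2. Find a policy $\pi_s$ with $V_c^M(\pi_s)\ge\xi$ for all $M\in\mathcal U$.
3. For each $M\in\mathcal U$ and each power of two $m\le K$, store $\rho_M(m)$, the least power of two that is at least $R_M(m)+\lambda\sqrt m$.

**Lemma 3.1.** Let $\eta=\xi\delta/(4K^2)$. With probability at least $1-2\delta$, the test task $M$ has a neighbor $M'\in\mathcal U$ whose episode law is within $\eta$ in total variation under every policy. In that case $V_c^M(\pi_s)\ge\xi/2$, and $R_{M'}(m)\le R_M(m)+4$ for $m\le K$. Moreover, the regrets of any $K$ mixtures on $M$ and on $M'$ differ by at most 2.

### 3.2 Testing Phase

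With $c_1$ a large universal constant, set
$$\iota=\ln(16K^2/\delta),\qquad B_0=\ln N+\iota,\qquad b=\lceil c_1B_0\iota\rceil .$$
The testing phase has three components.

**Safe sampling.** Time is divided into *blocks*, each with a fixed *target* mixture $p$. Suppose the block has collected $j$ samples, whose last-step signals average $\hat r_j$ and $\hat c_j$. Let $w_j=\sqrt{2\iota/j}$, with $w_0=1$ and $\hat r_0=\hat c_0=0$. We deploy
$$\alpha_jp+(1-\alpha_j)\pi_s,\qquad\alpha_j=\frac1{1+\lambda u_j},\qquad u_j=\min\{1,[\hat c_j-w_j]_-\},\tag{3}$$
until the component $p$ is drawn. The policy and episode $(\pi,o)$ then obtained form the next *sample*. The other episodes are discarded.

**Reference model.** Given weights $\nu$ on $\mathcal U$, define $\bar M$ separately for each policy $\pi$:
$$\bar M(\cdot\mid\pi)\in\arg\min_{P\in\{M'(\cdot\mid\pi):\,M'\in\mathcal U\}}\ \sum_{M\in\mathcal U}\nu(M)\sqrt{h(M(\cdot\mid\pi),P)}.\tag{4}$$
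Write $\bar v=v_{\bar M}$.

**Target.** Given an incumbent mixture $q$, a length $m$ and a budget $\theta$, simulate $\mathsf A$ against $\bar M$. Let $\tau$ be the first $t\le m$ at which
$$t\big(\bar v(q)-\bar v(\bar p_t)\big)>105\,\theta,$$
and let $\tau=m$ if there is none. Set
$$P=\frac{\tau\bar p_\tau+(m-\tau)q}{m},\qquad p=\tfrac14q+\tfrac34\mathbb E[P],\tag{5}$$
where the expectation is over the simulation. Drawing a policy from $p$ takes at most one simulated run.

**Algorithm 2 (Testing phase with safe exploration).** Start with $q=\pi_s$. For $m=1,2,4,\dots$, run the following *phase*, and stop after $K$ episodes in total.

1. Set $W_M=1$ and mark $M$ active, for all $M\in\mathcal U$. Throughout, $\mu$ denotes $W$ normalized over all of $\mathcal U$.
2. Until the phase has $bm$ samples, repeat:
   - Set $\nu=\mu$ and $\theta=\min\{\rho_M(m):M\text{ active}\}$. Open a block with the target given by (4) and (5).
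   - After each sample $(\pi,o)$, multiply each $W_M$ by $\sqrt{M(o\mid\pi)}$. Any $M$ with $W_M<e^{-B_0}\max_{M'}W_{M'}$ becomes inactive for the rest of the phase.
   - Close the block when $\chi^2(\mu\|\nu)\ge1/16$, the minimum defining $\theta$ changes, or the phase is full.
3. Among blocks with at least $\iota m$ samples, take one maximizing $\hat r-\lambda[\hat c]_-$ and make its target the new $q$. If there is none, keep $q$.

If all weights vanish or no task is active, the algorithm deploys $\pi_s$ from then on.

## 4 Theoretical Guarantees

**Theorem 4.1.** Let Assumption 2.1 hold and let $\mathsf A$ be any learner. With probability at least $1-5\delta$ over training, $M\sim\mathcal D$ and testing, Algorithms 1 and 2 satisfy the following.

1. Every deployed mixture is feasible.
2. With $b=O(\ln(\mathcal CK/\delta)\ln(K/\delta))$ as above,
$$\mathrm{Reg}^M(K)=O\Big(b\sum_{j\ge0:\,2^j\le\lceil K/b\rceil}R_M(2^j)+\frac{\sqrt{bK}}\xi\Big).$$

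Since $R_M$ is nondecreasing, the first term is $\tilde O(b\,R_M(\lceil K/b\rceil))$. The bound involves only the loss of $\mathsf A$ on the task actually faced.

When $\log\mathcal C$ is very large, an elementary explore-then-commit scheme does better.

**Proposition 4.2.** In the same setting, for every $m\le K$ there is a learner that, with probability at least $1-5\delta$, is safe and has regret
$$\tilde O\Big(\frac m\xi+\frac Km\Big(R_M(m)+\frac{\sqrt m}{\xi}\Big)\Big).$$

**Corollary 4.3.** Let Assumption 2.1 hold, let $\mathcal D$ be $a$-learnable, and let $\delta\le1/K$ and $B\ge\max\{1,\ln\mathcal C\}$. Each of the following is achieved by a learner that is safe with probability at least $1-5\delta$.

1. Expected regret $\tilde O(\Phi)$, with $\Phi$ as in (1).
2. After $K=\tilde O(a^2\varepsilon^{-2}\min\{B,1/\xi\})$ episodes, an output with expected suboptimality at most $\varepsilon$. The safety guarantee also covers the output.

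**Remark.** The base learner's guarantee reaches gap $\varepsilon$ after $a^2/\varepsilon^2$ episodes. If the tasks depend in a Lipschitz way on $d$ bounded parameters, then $B$ is $d$ times a logarithm. Safety therefore costs at most a factor of about $d$, whereas the bound of Ni and Kamgarpour contains the factor $\mathcal C$, of order $\varepsilon^{-d}$ for a uniform distribution.

### 4.1 Proof Sketch of Theorem 4.1

For the analysis, we let the algorithm continue until it has $K$ samples, which takes at least $K$ episodes. Block $e$ has target $p_e$, reference $\bar M_e$, budget $\theta_e$ and $n_e$ samples.

The first lemma gives safety. It does not require the test task to come from $\mathcal D$.

**Lemma 4.4.** Let $M$ be any task with $V_c^M(\pi_s)\ge\xi/2$. Let blocks and targets be chosen by any rule based on past samples. With probability at least $1-\delta/2$, all estimates $\hat r_j,\hat c_j$ are within $w_j$ of their means, all mixtures (3) are feasible, and
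$$\mathrm{Reg}^M(K)\le3\sum_e\big(n_e\,g_M(p_e)+8\lambda\sqrt{\iota n_e}\big)+4\lambda\iota .$$

The second says that the reference changes rarely and is accurate for most samples.

**Lemma 4.5.** Let the test task be $M^*\in\mathcal U$. With probability at least $1-\delta/2$, the following hold in every phase.

1. $M^*$ stays active, and there are at most $37B_0$ blocks.
2. There are tasks $M_e\in\mathcal U$ with $\rho_{M_e}(m)=\theta_e$ such that
$$\sum_en_e\big(h_{p_e}(M^*,\bar M_e)+h_{p_e}(M_e,\bar M_e)\big)\le c_2B_0\iota .$$

Here $c_2$ is a universal constant that does not depend on $c_1$.

The third says that a target is never much worse than the incumbent, and improves on it when the reference is accurate.

**Lemma 4.6.** Let $M,M'\in\mathcal U$ satisfy $\rho_{M'}(m)=\theta\le\rho:=\rho_M(m)$. For any model $\bar M$, the target (5) satisfies the following.

1. $g_M(p)\le g_M(q)+107\rho/m+12\lambda\sqrt{h_p(M,\bar M)}$.
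2. If $h_p(M,\bar M)$ and $h_p(M',\bar M)$ are at most $10^{-7}/m$, then $g_M(p)\le g_M(q)/3+109\rho/m$.

A complete phase must contain a long block with an accurate reference. The incumbent's gap therefore contracts by a factor of 3, up to an additive $O(\rho/m)$, while the phase length only doubles. Summing the costs of the phases gives the theorem. Appendices A–D contain the full proofs.

## 5 Lower Bound

**Theorem 5.1.** There are universal constants $c,c'>0$ with the following property. Let $\gamma\in(0,1)$, $\xi\in(0,1]$ and $a\ge1/\xi$. In each case below, there is a distribution $\mathcal D$ on at most $e^B$ tasks that satisfies Assumption 2.1. It is $a$-learnable by a learner that is itself safe with probability at least $1-\delta$. Yet the stated bound holds for every learner that is safe with probability at least $1-\delta/200$, even one that knows $\mathcal D$.

1. If $K\ge\max\{c',a^2\}$, $B\ge c'\ln^2K$ and $\delta\in[1/K,1/4]$, then
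$$\mathbb E\,\mathrm{Reg}^M(K)\ge c\,\Phi/\sqrt{\ln K}.$$
2. If $\varepsilon\le1/c'$, $B\ge c'\ln^2(a/\varepsilon)$ and $\delta\in[\varepsilon,1/4]$, then an output with expected suboptimality at most $\varepsilon$ requires
$$K\ge\frac{c}{\ln(a/\varepsilon)}\cdot\frac{a^2}{\varepsilon^2}\min\Big\{B,\frac1\xi\Big\}$$
episodes. Here safety also covers the output.

Both parts match Corollary 4.3 up to logarithms. When $K\ge a^2B^3$, the proof of part 1 shows more: the regret is $\Omega(B/\ln K)$ times the base learner's loss over any horizon. This includes the range $a\gg1/\xi$, where the additive term of Theorem 4.1 is negligible. Hence the factor $\log\mathcal C$ cannot be absorbed into that term.

The difficulty is to force many rounds of adaptivity with few tasks. A chain of $n$ secret keys forces $n$ rounds, but needs $\log\mathcal C\gtrsim n$. We instead use random keys that are only slightly correlated with the task. Each reveals $\tilde O(1/n)$ nats, yet a constant fraction of all $n$ keys is needed to reach the best action.

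Each key comes from a probe that is hazardous with small probability. A learner could dilute this risk by mixing over many alternative chains. We prevent that by requiring logarithmically many different probes at the same place. Appendix E gives the proof.

## 6 Discussion and Conclusion

Up to an additive square-root term, the benefit of training survives safe exploration at a cost logarithmic in the covering number. This cost is necessary in the worst case. Safety itself also survives distribution shift, as long as $\pi_s$ keeps half its margin.

The results are statistical. Training still uses about $\mathcal C/\delta$ tasks, and we make no claim of computational efficiency. The hard tasks have exponentially many actions, so particular model classes may admit a smaller price. The bounds also leave gaps that are powers of $\ln K$.

## A Training Phase

*Proof of Lemma 3.1.* Turn an optimal cover into at most $\mathcal C$ disjoint parts, with masses $x_i$. The test task lies outside the cover with probability at most $\delta$. It lies in a part containing no training task with probability $\sum_ix_i(1-x_i)^N\le\mathcal C/N\le\delta$.

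Otherwise, $d(M,M')\le2\epsilon_0$ for some $M'\in\mathcal U$. Couple the initial states, signals and transitions step by step. An episode has expected length $1/(1-\gamma)$, so the episode laws are within $4d(M,M')/(1-\gamma)\le\eta$.

Reward values then differ by at most $\eta$, and constraint values by at most $2\eta\le\xi/2$. Penalized values, and hence optimal values, differ by at most $2.5\lambda\eta$. The two regrets differ by at most $3\lambda\eta K\le2$. Coupling $m\le K$ episodes of $\mathsf A$ gives
$$R_{M'}(m)\le R_M(m)+5\lambda\eta m+2\lambda m\cdot m\eta\le R_M(m)+4.\qquad\square$$

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 4.4

Given the past, the samples of a block are an initial segment of an i.i.d. sequence. Apply Hoeffding's inequality to both signals, at most $K$ starting points and at most $K$ lengths. All estimates are within $w_j$, except with probability $4K^2e^{-\iota}=\delta/4$. On this event,
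$$[V_c^M(p)]_-\le u_j\le[V_c^M(p)]_-+2w_j .$$
Since $1-\alpha_j=\alpha_j\lambda u_j$, the mixture (3) has constraint value at least $\alpha_j(-u_j+\lambda u_j\xi/2)=0$. Its regret per episode is at most $\alpha_jx$, where
$$x=[V_*^M-V_r^M(p)+\lambda u_j]_+\le\min\{2\lambda,\ g_M(p)+2\lambda w_j\}.\tag{6}$$

Now condition on all $K$ samples. The numbers $G$ of episodes spent on the individual samples are independent geometric variables with means $1/\alpha$. Each satisfies $\Pr(\alpha G>1+y)\le e^{-y}$, so $\mathbb Ee^{s\alpha G}\le e^{3s}$ for $0\le s\le1/2$. Taking $s=x/(4\lambda)$ gives
$$\sum x\,\alpha G\le3\sum x+4\lambda\iota\tag{7}$$
except with probability $e^{-\iota}$, where both sums run over samples. The claim follows from (6) and $\sum_{j<n}w_j\le4\sqrt{\iota n}$. $\square$

### B.2 Proof of Lemma 4.5

Fix a phase, and put $X_M=W_M/W_{M^*}$. A sample with target $p$ multiplies $X_M$ by a factor with conditional mean $1-h_p(M,M^*)$ and second moment at most 1.

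**Step 1: Active tasks.** Let $S_M$ be the sum of $h_p(M,M^*)$ over the samples so far. Then $X_Me^{S_M}$ is a supermartingale. Except with probability $Ne^{-B_0}=e^{-\iota}$, we have $X_M\le e^{B_0-S_M}$ for all $M$ at all times.

In particular, $M^*$ stays active. Any active $M$ has $X_M\ge e^{-B_0}$, and so $S_M\le2B_0$.

**Step 2: Number of blocks.** The sum $Z=\sum_MX_M$ starts at $N$ and is always at least 1. Within a block, let $Z_0$ be its starting value, and let $Y_M$ be $X_M$ divided by its starting value, for $\nu(M)>0$. Then
$$\frac Z{Z_0}=\sum_M\nu(M)Y_M,\qquad\sum_M\nu(M)Y_M^2=\Big(\frac Z{Z_0}\Big)^2\big(1+\chi^2(\mu\|\nu)\big).$$
The product of $\sum_M\nu(M)Y_M^2$ over all blocks so far, including the current one, is a supermartingale. It stays below $e^\iota$ except with probability $e^{-\iota}$.

If $E$ blocks are closed by the $\chi^2$ test, then $N^{-2}(17/16)^E\le e^\iota$, so $E\le34B_0$. The budget $\theta$ is a nondecreasing power of two in $[\lambda,6\lambda K]$, so it takes at most $2\iota$ values. This proves part 1.

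**Step 3: An inaccurate reference implies many distant tasks.** Fix a block. Let $\bar h=h_p(M^*,\bar M)$ and
$$F=\{M:h_p(M,M^*)\ge\bar h/9\}.$$
We claim that $\nu(F)\ge1/4$. Suppose instead that $G=\mathcal U\setminus F$ has $\nu(G)>3/4$.

For a policy $\pi$, let $\bar d$ and $d_M$ be the $\sqrt h$-distances from $M^*(\cdot\mid\pi)$ to $\bar M(\cdot\mid\pi)$ and to $M(\cdot\mid\pi)$. Compare the minimizer in (4) with the candidate $M^*(\cdot\mid\pi)$. The triangle inequality gives
$$0\ge\sum_{M\in G}\nu(M)(\bar d-2d_M)-\nu(F)\,\bar d .$$
Hence $\bar d\le3\,\mathbb E_\nu[d_M\mid G]$. Square, apply Jensen's inequality and average over $\pi\sim p$. This yields $\bar h\le9\,\mathbb E_\nu[h_p(M,M^*)\mid G]<\bar h$, a contradiction.

**Step 4: Total error.** The quantity $e^{j\bar h/9}\sum_{M\in F}\nu(M)Y_M$, after $j$ samples of the block, is a supermartingale. Except with probability $e^{-\iota}$ per block, it stays below $e^\iota$. By Markov's inequality, except with probability $e^{-\iota}$ per sample, no sample multiplies $Z$ by more than $e^\iota$.

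Just before the last sample of the block, $\chi^2(\mu\|\nu)<1/16$. Thus $\|\mu-\nu\|_{\rm TV}\le1/8$ and $\mu(F)\ge1/8$, which means $Z/Z_0\le8\sum_{F}\nu(M)Y_M$. At the end of the block, therefore,
$$Z/Z_0\le8\exp\big(2\iota-(n_e-1)\bar h/9\big).$$
Take logarithms and sum over the blocks. Since $Z\ge1$, $\bar h\le1$ and there are at most $37B_0$ blocks,
$$\sum_en_eh_{p_e}(M^*,\bar M_e)=O(B_0\iota).$$

For each value of $\theta$, choose a task attaining it that is active just before the last sample with that budget. Use this task as $M_e$ for all blocks with that budget. By Step 1, these blocks contribute at most $2B_0+1$ to $\sum_en_eh_{p_e}(M_e,M^*)$. There are at most $2\iota$ values, and
$$h_p(M_e,\bar M_e)\le2h_p(M_e,M^*)+2h_p(M^*,\bar M_e).$$
This proves part 2. The failure probabilities over all phases sum to at most $4Ke^{-\iota}\le\delta/2$. $\square$

### B.3 Proof of Lemma 4.6

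**Part 1.** By concavity, one simulated step raises $t(\bar v(q)-\bar v(\bar p_t))$ by at most $1+\lambda\le2\theta$. Using concavity again, every simulated run satisfies
$$m\big(\bar v(q)-\bar v(P)\big)\le\tau\big(\bar v(q)-\bar v(\bar p_\tau)\big)\le107\theta.\tag{8}$$
Hence $\bar v(p)\ge\bar v(q)-107\theta/m$. Now apply (2) to $p$ and to $q$, using $h_q\le4h_p$.

**Part 2.** Let $\bar{\mathbb P}$ be the law of the run of $\mathsf A$ against $\bar M$. Put $\kappa=5\cdot10^{-5}$ and $S_t=\sum_{k\le t}h_{p_k}(M,\bar M)$. By (5), $\bar{\mathbb E}S_\tau\le\frac43m\,h_p(M,\bar M)$. Hence $\bar{\mathbb P}(S_\tau>\kappa)\le0.01$.

Consider a hybrid environment that answers step $t$ by $M$ if $S_t\le\kappa$, and by $\bar M$ otherwise. Fix the seed of $\mathsf A$. From a history with unused allowance $x$, the affinity $1-h$ between the remaining hybrid and reference runs is at least $1-x$. This follows by backward induction from $(1-y)(1-x+y)\ge1-x$ for $0\le y\le x$. The two laws are thus within $\sqrt{2\kappa}=0.01$ in total variation.

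On $\{S_\tau\le\kappa\}$, the hybrid answers by $M$ up to time $\tau$. Under $M$, Markov's inequality gives $\max_{t\le m}tg_M(\bar p_t)\le100\rho$ with probability at least $0.99$. So, with $\bar{\mathbb P}$-probability at least $0.97$, we have $S_\tau\le\kappa$ and $tg_M(\bar p_t)\le100\rho$ for all $t\le\tau$. By (2) and $\lambda\sqrt m\le\rho$, this implies
$$t\big(V_*^M-\bar v(\bar p_t)\big)\le104\rho\qquad\text{for all }t\le\tau.\tag{9}$$
Also, by (2) and $h_q\le4h_p$,
$$m\,|\bar v(q)-v_M(q)|\le\rho.\tag{10}$$

The same statements hold for $M'$, with $\theta$ in place of $\rho$. Since $v_{M'}(q)\le V_*^{M'}$, they give $\tau(\bar v(q)-\bar v(\bar p_\tau))\le105\theta$. The stopping rule has then not fired, so $\tau=m$.

With probability at least $0.94$, both versions of (9) hold, and then $m(V_*^M-\bar v(P))\le104\rho$. In all cases, (8) and (10) give $m(V_*^M-\bar v(P))\le mg_M(q)+108\rho$. By concavity and $g_M(q)\ge0$,
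$$m\big(V_*^M-\bar v(p)\big)\le\big(\tfrac14+\tfrac34\cdot0.06\big)\,mg_M(q)+108\rho .$$
By (2), replacing $\bar v(p)$ with $v_M(p)$ adds at most $\rho$. $\square$

## C Proof of Theorem 4.1

First let the test task be $M^*\in\mathcal U$, and assume the events of Lemmas 4.4 and 4.5. Write $g=g_{M^*}$. In a phase with parameter $m$ and incumbent $q$, write $\rho=\rho_{M^*}(m)$. Since $M^*$ is active, $\theta_e\le\rho$ in every block.

**Cost of a phase.** Combine part 1 of Lemma 4.6, Lemma 4.5 and the Cauchy–Schwarz inequality:
$$\begin{aligned}\sum_e\big(n_eg(p_e)+8\lambda\sqrt{\iota n_e}\big)&\le bm\,g(q)+107b\rho+12\lambda\sqrt{bm\cdot c_2B_0\iota}+8\lambda\sqrt{37B_0\iota\cdot bm}\\&\le b\big(m\,g(q)+O(\rho)\big).\end{aligned}\tag{11}$$
This also holds for an incomplete last phase.

**Progress in a complete phase.** Blocks that fail the hypothesis in part 2 of Lemma 4.6, for the pair $(M^*,M_e)$, contain at most $10^7c_2B_0\iota m$ samples. Blocks shorter than $\iota m$ contain at most $37B_0\iota m$ samples. Choose $c_1>10^7c_2+37$. Then some block of length at least $\iota m$ has
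$$g(p_e)\le g(q)/3+109\rho/m .$$
In every block this long, $\hat r-\lambda[\hat c]_-$ is within $3\lambda/\sqrt m$ of $v_{M^*}(p_e)$. The next incumbent $q'$ therefore satisfies $g(q')\le g(q)/3+115\rho/m$.

**Final bound.** Let $q_j$ be the incumbent at $m=2^j$. Put $y_j=2^jg(q_j)$ and $\rho_j=\rho_{M^*}(2^j)$. Then $y_0\le1$ and $y_{j+1}\le\frac23y_j+230\rho_j$, so
$$\sum_{j\le J}y_j=O\Big(\sum_{j\le J}\rho_j\Big).$$
The last phase $J$ satisfies $b(2^J-1)<K$, so $2^J\le\lceil K/b\rceil$. Lemma 4.4 and (11) give
$$\mathrm{Reg}^{M^*}(K)=O\Big(b\sum_{j\le J}\big(R_{M^*}(2^j)+\lambda2^{j/2}\big)\Big).$$
For $K\ge b$, this is the stated bound. For $K<b$, the regret is at most $K\le\sqrt{bK}$.

For a general test task $M$, take the neighbor $M'$ from Lemma 3.1. Lemma 4.4 gives safety on $M$ directly. The $K$-episode runs on $M$ and $M'$ can be coupled to agree except with probability $K\eta\le\delta$. Lemma 3.1 then transfers the regret bound from $M'$ to $M$. The total failure probability is at most $5\delta$. $\square$

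## D Proofs of Proposition 4.2 and Corollary 4.3

*Proof of Proposition 4.2.* Take $\pi_s$ from Algorithm 1, and use safe sampling in three stages.

1. Run $\lceil\iota\rceil$ independent copies of $\mathsf A$ for $m$ steps each. Each step is a block with one sample.
2. For each copy, run a block of $\lceil\iota m\rceil$ samples with target $\bar p_m$.
3. For all remaining time, use the target from stage 2 that maximizes $\hat r-\lambda[\hat c]_-$.

By Markov's inequality, some copy has gap at most $eR_M(m)/m$, except with probability $e^{-\iota}$. The selected target then has gap $O(R_M(m)/m+\lambda/\sqrt m)$.

The first two stages take $O(\iota^2m)$ samples, each contributing $\tilde O(\lambda)$ in Lemma 4.4. The third contributes at most $K$ times the selected gap, plus $\tilde O(\lambda\sqrt K)$. Since $\sqrt K\le K/\sqrt m$, the claim follows. $\square$

*Proof of Corollary 4.3.* Failure events add $O(\delta K)=O(1)$ to the expected regret. Averaging Theorem 4.1 over $\mathcal D$ gives $O(a\sqrt{bK})$. Averaging Proposition 4.2 with $m=\lceil(aK\xi)^{2/3}\rceil$ gives the second term of $\Phi$. If this $m$ exceeds $K$, that term exceeds the trivial bound $K$. This proves part 1.

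For part 2, the average of the mixtures deployed by Algorithm 2 is feasible whenever the run is safe. Its expected suboptimality is $O(a\sqrt{b/K})$, so $K=\tilde O(a^2B/\varepsilon^2)$ suffices.

Alternatively, stop the scheme above after stage 2, and output the final mixture (3) of the selected block. It is feasible on the event of Lemma 4.4. By (6), its expected suboptimality is $O(a/\sqrt m)$, so $m=O(a^2/\varepsilon^2)$ suffices. Applying (7) with $x=1/\alpha\le2\lambda$ bounds the number of episodes by $\tilde O(\lambda m)$, except with probability $e^{-\iota}$. $\square$

## E Proof of Theorem 5.1

### E.1 Construction of the hard instance

Let $\ell$ be an integer above a large universal constant, and let $T=48\ell$. Let $n=TL\ge128\ell$ for an integer $L$. Assume that
$$\max\{K,n,1/\delta\}\le e^\ell,\qquad\delta\le\tfrac14,\qquad\Delta\in(0,1].$$
Set $\beta=\sqrt{128\ell/n}$, $J=\lceil e^{6\ell}\rceil$ and $\varphi=\delta/(4n)$.

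We use the following objects.

- A *symbol* is a pair $(j,y)\in[J]\times\{\pm1\}$, with *index* $j$.
- A *node* is a word of $kT$ symbols, where $0\le k\le L$. It is a *leaf* if $k=L$.
- A *probe* is a pair $(v,i)$, where $v$ is a non-leaf node and $i\in[T]$.
- A *cell* is a triple $(v,i,j)$, where $(v,i)$ is a probe and $j\in[J]$.

A task assigns a sign $\sigma(v,i,j)\in\{\pm1\}$ to each cell and declares some probes *hazardous*.

In a leaf $x$, the symbol $(j,y)$ at position $kT+i$ refers to the cell $(v,i,j)$, where $v$ is the prefix of $x$ of length $kT$. This symbol scores $y\,\sigma(v,i,j)$. The leaf *wins* if its $n$ scores sum to at least $\beta n/2$.

| Action | Reward | Constraint | Symbol shown |
|---|---|---|---|
| rest | $0$ | $\xi$ | none |
| probe $(v,i)$ | $1-\Delta$ | $-1$ if hazardous, else $0$ | $(j,y)$, with $j$ uniform and $\mathbb E[y\mid j]=\beta\sigma(v,i,j)$ |
| leaf $x$ | $1$ if it wins, else $1-\Delta$ | $0$ | none |

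To obtain a CMDP, let the first action lead to an absorbing state that records the symbol, reward and constraint. Every step pays that reward and constraint, so the normalized values are those in the table.

Resting satisfies Assumption 2.1. A winning leaf always exists, so $V_*^M=1$. A deployed mixture amounts to a distribution $p_t$ over first actions. The learner observes its action, any symbol, and the hazard or win bit. It can generate all other feedback from its own seed.

**Proposition E.1.** For a universal $c_3\ge1$, there is a distribution $\mathcal D$ on at most $\exp(c_3(K/n+\ell)\ell)$ of these tasks with the following properties.

1. Some learner is safe with probability at least $1-\delta$ and has, for all $m$,
$$\mathbb E_{\mathcal D}R_M(m)\le\Delta\min\{m,4n\}+1/(2\xi).$$
2. Suppose a learner is safe for $K$ episodes with probability at least $1-\delta/200$. Then with probability at least $1/2$, either it plays no winning leaf in these episodes, or
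$$\sum_{t\le K}p_t(\mathrm{rest})\ge L/(1024\xi).$$

### E.2 Proof of Proposition E.1

We first work under the product distribution $\mathcal D_0$. There the signs are independent and uniform, and each probe is independently hazardous with probability $\varphi$. Step 4 passes to few tasks.

**Step 1: The base learner.** An *attempt* starts at the empty word. At the current node $v$, it plays $(v,1),\dots,(v,T)$ and appends the symbols shown. On reaching a leaf, it plays that leaf. The learner repeats attempts until a leaf wins, and then keeps playing that leaf.

On every task, the $n$ scores of an attempt are independent signs with mean $\beta$. By Hoeffding's inequality, an attempt wins with probability at least $1/2$. The expected number of non-winning episodes is thus at most $2(n+1)\le4n$.

Let $H(M)$ be the expected number of hazardous probes played in one attempt. The choice of probes ignores hazards, so
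$$\mathbb E_{\mathcal D_0}H=n\varphi=\delta/4.\tag{12}$$
Suppose $\mathbb E_{\mathcal D}H\le\delta/2$. By Wald's identity, the expected total number of hazardous plays is at most $\delta$. Part 1 then follows, since $\lambda\delta\le1/(2\xi)$.

**Step 2: A safe learner takes few risks.** Fix any learner, and stop its run at the first win or after $K$ episodes. Let $s_t=\xi\,p_t(\mathrm{rest})$.

Call a probe *exposed* at time $t$ if it has not been played before $t$ and $p_t$ gives it mass above $s_t$. If that probe is hazardous, then $p_t$ is infeasible. List the probes in order of first exposure, breaking ties by a fixed rule, and keep at most the first $n/16$. Define three events:

- $\mathcal X$: the list has $n/16$ entries.
- $\mathcal H$: some listed probe is hazardous.
- $\mathcal G$: there is no win, or $\sum_ts_t\ge L/1024$ over the stopped run.

Reveal each hazard bit when its probe is first exposed or played. Each new entry of the list is then hazardous with conditional probability $\varphi$. Summing over the position of the first hazardous entry gives
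$$\Pr_{\mathcal D_0}(\mathcal H)\ge\frac{n\varphi}{16}\Pr_{\mathcal D_0}(\mathcal X\setminus\mathcal H).$$
Since $n\varphi/16=\delta/64$,
$$\Pr_{\mathcal D_0}(\mathcal X)\le\frac{65}\delta\Pr_{\mathcal D_0}(\mathcal H).\tag{13}$$

**Step 3: Winning with few risks requires resting.** Consider the *blind* run, in which every leaf is reported as losing. Couple it with the true run so that they agree through the choice of the first winning leaf. Three events hold with high probability in the blind run.

(a) *Each newly drawn index differs from all indices drawn earlier, and from all indices occurring in actions played so far.*

This fails with probability at most $K(K+Kn)/J\le2e^{-3\ell}$.

(b) *While (a) has held, no winning leaf is played unless more than $n/4$ of its cells have already been shown.*

Here a probe $(v,i)$ that returns index $j$ shows the cell $(v,i,j)$. Given a blind history satisfying (a), the signs are independent. Those of shown cells have mean $\pm\beta$, and the others have mean 0. A leaf with at most $n/4$ shown cells has conditional mean score at most $\beta n/4$. It wins with probability at most $e^{-\beta^2n/32}=e^{-4\ell}$. So (b) fails with probability at most $e^{-3\ell}$.

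(c) *Suppose a probe at node $v$ is played at time $f$, and $\sum_{f<t\le f'}s_t\le1/64$. Then fewer than $T/8-1$ times $t\in(f,f']$ see the first play of a probe at $v$ whose mass under $p_t$ is at most $s_t$.*

Such a play has conditional probability at most $Ts_t$. For fixed $f$, the process $\exp\big(\text{count}-(e-1)T\sum s_t\big)$ is therefore a supermartingale. By Ville's inequality and a union bound over $f$, (c) fails with probability at most
$$K\exp\big((e-1)T/64-T/8+1\big)\le e^{-3\ell}.$$

Now assume (a)–(c), assume that $\mathcal X$ fails, and suppose the true run ends with a winning leaf $x$. We consider only times up to this win.

By (b), more than $n/4$ cells of $x$ were shown. They belong to distinct probes, of which fewer than $n/16$ were ever exposed. So more than $3n/16$ shown cells of $x$ belong to unexposed probes. Call a prefix node $v$ of $x$ *busy* if at least $T/8$ of these cells lie at $v$. The other nodes hold at most $n/8$ of them, and each node holds at most $T$. Hence more than $L/16$ nodes are busy.

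For a busy $v$, let $f_v$ be the first time a probe at $v$ is played. Let $f_v'$ be the last time a cell of $x$ at $v$ is shown. At least $T/8-1$ unexposed probes at $v$ are first played in $(f_v,f'_v]$. By (c),
$$\sum_{f_v<t\le f'_v}s_t>1/64 .$$

These intervals are disjoint. Indeed, any longer prefix node $w$ of $x$ contains the index drawn at time $f'_v$, so (a) forces $f_w>f'_v$. Therefore $\sum_ts_t>L/1024$. We have shown that
$$\Pr_{\mathcal D_0}(\mathcal G)\ge1-\Pr_{\mathcal D_0}(\mathcal X)-4e^{-3\ell}.\tag{14}$$

**Step 4: Passing to few tasks.** Define a null environment $Q$ as follows. Symbols are uniform. A probe's hazard bit is drawn with probability $\varphi$ at its first play and repeated afterwards. Each play of a leaf wins with probability $e^{-\ell}$.

Every stopped history $\omega$ that is possible on some task is possible under $Q$. The likelihood ratio $\Lambda_M(\omega)$ of task $M$ against $Q$ does not depend on the learner. Under $\mathcal D_0$, for any learner, its three factors are bounded as follows.

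- The symbols contribute $\prod(1+\beta y\sigma)$, whose mean is at most $(1+\beta^2)^K$. This factor is at most $e^{K\beta^2+3\ell}$, except with probability $e^{-3\ell}$.
- The hazard bits contribute at most $\varphi^{-Y}(1-\varphi)^{-K}$, where $Y$ counts the distinct hazardous probes played. The count $Y$ is dominated by $\mathrm{Bin}(K,\varphi)$, so $Y\le2K\varphi+3\ell$ except with probability $e^{-3\ell}$. Also, $\ln(1/\varphi)\le3\ell$.
- The win bits contribute at most $e^\ell(1-e^{-\ell})^{-K}\le4e^\ell$.

Hence $\Lambda_M(\omega)\le e^I$ except with probability $2e^{-3\ell}$, for some $I=O((K/n+\ell)\ell)$.

Draw $\lceil e^{2I+10\ell}\rceil$ tasks independently from $\mathcal D_0$, and let $\mathcal D$ be their empirical distribution. Consider the functions
$$M\mapsto\Lambda_M(\omega)\,\mathbf 1[\Lambda_M(\omega)\le e^I]\,\mathbf 1[M\in S].$$
Here $\omega$ is a stopped history. The set $S$ is either the set of all tasks, or the set of tasks in which a given list of at most $n$ probes contains a hazard.

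There are $e^{O(n\ell)}$ actions, so there are $\exp(O(\ell e^{2\ell}))$ such functions. For each one, Hoeffding's inequality bounds by $\exp(-2e^{4\ell})$ the probability that its $\mathcal D$-mean is more than $e^{-3\ell}$ below its $\mathcal D_0$-mean. So, with probability above $1/2$, this happens for none of them. By (12) and Markov's inequality, $\mathbb E_{\mathcal D}H\le\delta/2$ with probability at least $1/2$. Fix a $\mathcal D$ with both properties. Part 1 holds for it.

Given the learner's seed and $\omega$, the event $\mathcal G$ is determined. The event $\mathcal H$ has the form $\{M\in S\}$ for one of the sets above. Integrating over the seed and over $\omega$ drawn under $Q$ gives, for every learner,
$$\Pr_{\mathcal D}(\mathcal E)\ge\Pr_{\mathcal D_0}(\mathcal E)-3e^{-3\ell}\qquad\text{for }\mathcal E\in\{\mathcal G,\mathcal H\}.\tag{15}$$

**Step 5: Conclusion.** The event $\mathcal H$ implies an unsafe episode, so $\Pr_{\mathcal D}(\mathcal H)\le\delta/200$. By (15), (13) and $\delta\ge e^{-\ell}$,
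$$\Pr_{\mathcal D_0}(\mathcal X)\le0.325+195e^{-2\ell}.$$
Then (14) and (15) give $\Pr_{\mathcal D}(\mathcal G)\ge1/2$, which is part 2. $\square$

### E.3 Regret and sample complexity lower bounds

If $\Delta\le a/(4\sqrt n)$, then part 1 of Proposition E.1 gives
$$\mathbb E_{\mathcal D}R_M(m)\le2\Delta\sqrt{nm}+a/2\le a\sqrt m,$$
so $\mathcal D$ is $a$-learnable. In both cases below, taking $c'$ large ensures $c_3\ell^2\le B/2$ and the conditions of Section E.1.

**Regret.** Take $\ell=\lceil2\ln K\rceil$. Let $n$ be the least multiple of $T$ that is at least
$$n_0=\max\big\{2c_3K\ell/B,\ (aK\xi\ell)^{2/3},\ a^2\big\},$$
and let $\Delta=a/(4\sqrt n)$. Then $K^{2/3}\le n\le2n_0\le K^2$, and $\mathcal D$ has at most $e^B$ tasks.

Every non-winning action loses at least $\Delta$ in reward, and resting loses 1. One of the two alternatives in part 2 of Proposition E.1 has probability at least $1/4$. Hence
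$$\mathbb E\,\mathrm{Reg}^M(K)\ge\frac14\min\Big\{\Delta K,\ \frac{n}{1024\,T\xi}\Big\}=\Omega\Big(\frac{aK}{\sqrt n}\Big)=\Omega\Big(\frac{\Phi}{\sqrt{\ln K}}\Big),$$
where the middle step uses $n^{3/2}\ge aK\xi\ell$.

If $K\ge a^2B^3$, the first term of $n_0$ is the largest. The base learner's loss is at most $2a\sqrt n$ over any horizon, so the ratio of the two is $\Omega(K/n)=\Omega(B/\ln K)$.

**Sample complexity.** Take $\ell=\lceil3\ln(a/\varepsilon)\rceil$ and $\Delta=4\varepsilon$. Let $n$ be the largest multiple of $T$ that is at most $a^2/(256\varepsilon^2)$. Put
$$K=\big\lfloor c''\,n\min\{B,1/\xi\}/\ell\big\rfloor .$$
For a small universal $c''$, the distribution $\mathcal D$ has at most $e^B$ tasks and $K<L/(1024\xi)$. The second alternative in part 2 of Proposition E.1 is then impossible. So a learner that is safe with probability at least $1-\delta/200$ wins within $K$ episodes with probability at most $1/2$.

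Suppose such a learner used at most $K-1$ episodes and returned an output with expected suboptimality at most $\varepsilon$. Deploying that output in episode $K$ would win with probability at least $1-\varepsilon/\Delta=3/4$, a contradiction. $\square$
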